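# Stabilization of Linear Impulsive Systems by Timing: Hidden Positivity and a Sharp Threshold for a Class of Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying ISS-Lyapunov functions can certify an impulsive system whose flow and jumps are both unstable, provided that suitable impulse times are known. We ask when such times exist. For linear systems on Banach spaces, with a compact semigroup and dwell times in an interval, we show that the obstruction is an invariant convex cone in an exterior power of the state space. An infinite-dimensional system without such a cone attains every decay rate. For compact dwell-time intervals, concave Chetaev functions characterize the optimal rate.

We then determine this rate for self-adjoint parabolic equations with simple eigenvalues, unrestricted dwell times and the jump $x\mapsto x-\kappa\langle\phi,x\rangle\phi$, where $0<\kappa<2$ and the unit vector $\phi$ excites every mode. Let $\phi_1$ be the component of $\phi$ in the leading mode. If $\kappa\phi_1^2\le1$, the optimal rate is the largest zero of the transfer function. If $\kappa\phi_1^2>1$, periodic impulse sequences attain every decay rate. This holds for any number of unstable modes, even if the jumps are amplified by an arbitrary constant.

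## 1. Introduction

An impulsive system follows a differential equation, the flow, which is interrupted at isolated times by jumps. Its tolerance to disturbances is described by input-to-state stability (ISS); see Sontag (1989). The classical criteria combine a candidate ISS-Lyapunov function with a dwell-time condition (Hespanha et al., 2008; Dashkovskiy and Mironchenko, 2013). They require the flow or the jumps to be stable.

Dashkovskiy and Slynko (2021) allow both to be unstable. So do the time-varying ISS-Lyapunov functions of Bachmann and Ahmed (2022); see also Ahmed et al. (2024), and Briat et al. (2026) for linear systems on Banach spaces. In these works, the impulse sequence or a class of sequences is given. When flow and jumps are both unstable, there is a prior question: *is there any impulse sequence for which the system is ISS?*

For linear systems this is a question about the lower spectral radius (Gurvits, 1995). In finite dimensions, stabilizing products can be detected by matrix inequalities of unbounded horizon (Fiacchini et al., 2016). If an invariant cone is assumed, concave functions called antinorms give lower bounds (Guglielmi and Protasov, 2013). The closest result to ours is by Bochi and Morris (2015), who determine the best rate of a compact set of invertible matrices when arbitrarily small perturbations of the set are allowed. Here the flow and the jump are fixed, and only the times can be chosen.

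We treat linear systems on Banach spaces with a compact semigroup and dwell times in an interval, and we prove three results.

1. If the interval is compact, the optimal rate is characterized by concave Chetaev functions on invariant cones in exterior powers (Theorem 1). No cone is assumed in advance.
2. If the exterior powers of order below $\ell$ carry no such cone, the optimal rate equals the optimal rate of $\ell$-dimensional volumes, divided by $\ell$. In infinite dimensions, the absence of cones of all orders gives every decay rate (Theorem 2).
3. For self-adjoint parabolic equations with simple eigenvalues, unrestricted dwell times and one collocated impulsive feedback that excites every mode, we find the optimal rate for each gain $0<\kappa<2$. It drops from the largest transfer zero to $-\infty$ at an explicit threshold (Theorem 3).

Periodic *gains* are known to overcome limitations of static output feedback (Aeyels and Willems, 1992). In the third result the gain is constant.

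Section 2 contains the definitions. Section 3 gives a necessary and sufficient condition for stabilizability, and Section 4 presents the main results. Section 5 concludes. Four lemmas are proved in the Appendix.

## 2. Preliminaries and Stabilization by Timing

Let $X\ne\{0\}$ and $U$ be real Banach spaces. Spectra refer to complexifications, and $r(\cdot)$ is the spectral radius. We write $\log^+=\max\{\log,0\}$, $\log0=-\infty$, and $f^-(t)$ for a left limit. For a vector $\xi$ and a functional $\eta$, the operator $\xi\otimes\eta$ maps $z$ to $\eta(z)\xi$.

Let $0=t_0<t_1<\cdots$ with $t_i\to\infty$, and put $S=\{t_i\}_{i\ge1}$. We consider

$$
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t), && t\notin S,\\
x(t)&=Jx^-(t)+Du^-(t), && t\in S.
\end{aligned}\tag{1}
$$

Here $A$ generates a $C_0$-semigroup $T$ on $X$, and $J,B,D$ are bounded linear operators. Inputs are bounded and piecewise continuous. Solutions are mild and right-continuous.

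We call $S$ *admissible* if all dwell times $t_i-t_{i-1}$ lie in a given set $\Theta$. We call it *periodic* if the dwell times form a periodic sequence.

**Assumption 1.** The set $\Theta\subset(0,\infty)$ is a nonempty interval, and $T(\tau)$ is compact for each $\tau\in\Theta$.

The compactness holds in finite dimensions and for parabolic equations on bounded domains.

**Definition 1.** System (1) is *ISS* for $S$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every solution, started at any time $s\ge0$, satisfies
$$\|x(t)\|\le\beta(\|x(s)\|,t-s)+\gamma(\|u\|_\infty),\qquad t\ge s.$$
It is *stabilizable by timing* if it is ISS for some admissible $S$.

A *word* is a tuple $w=(\tau_N,\dots,\tau_1)\in\Theta^N$. Words are nonempty unless stated otherwise. We put $N(w)=N$, $|w|=\sum_i\tau_i$ and
$$\Phi_w=JT(\tau_N)\cdots JT(\tau_1).$$
Concatenation satisfies $\Phi_{vw}=\Phi_v\Phi_w$, and the empty word gives the identity. The *optimal rate* is

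$$\lambda_*=\inf_w\frac{\log r(\Phi_w)}{|w|}\in[-\infty,\infty).\tag{2}$$

Thus $\|\Phi_w\|\ge e^{\lambda_*|w|}$ for all $w$. For each $\lambda>\lambda_*$, repeating a suitable word gives a periodic sequence whose evolution operator satisfies $\|\Phi(t,s)\|\le Ce^{\lambda(t-s)}$.

Replacing $A$ by $A-\lambda I$ multiplies $\Phi_w$ by $e^{-\lambda|w|}$ and lowers $\lambda_*$ by $\lambda$. We call this a *shift*.

We equip the algebraic exterior power $\Lambda^kX$ with
$$\|z\|=\inf\Big\{\sum_j\|x_1^j\|\cdots\|x_k^j\| : z=\sum_jx_1^j\wedge\dots\wedge x_k^j\Big\}.$$
For $y_1,\dots,y_k\in X^*$, the functional $y_1\wedge\dots\wedge y_k$ maps $x_1\wedge\dots\wedge x_k$ to $\det(y_i(x_j))$. These functionals are bounded and separate points, so the expression above is a norm. A bounded operator $G$ induces $\Lambda^kG$ by acting on every factor, and $\|\Lambda^kG\|\le\|G\|^k$. We set $\|\Lambda^0G\|=1$.

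**Definition 2.** System (1) is *positive of order $k$* if there are $\xi=x_1\wedge\dots\wedge x_k$, $\eta=y_1\wedge\dots\wedge y_k$ and $\sigma\in\{1,-1\}$ such that

$$\sigma^{N(w)}\,\eta(\Lambda^k\Phi_w\,\xi)>0\tag{3}$$

for all words $w$, including the empty one.

**Remark 1.** If (3) holds, the vectors $\sigma^{N(w)}\Lambda^k\Phi_w\xi$ generate a closed convex cone that is invariant under every $\sigma\Lambda^k(JT(\tau))$. The cone is not a subspace, because $\eta\ge0$ on it and $\eta(\xi)>0$. Positivity is unaffected by shifts and by multiplying $J$ by a positive number. Cones in exterior powers also occur in the controllability theory of matrix semigroups; see Castelani et al. (2021), which builds on San Martin and Tonelli (1995).

**Definition 3.** Given $\lambda\in\mathbb R$, $d\ge1$ and signs $\sigma_1,\dots,\sigma_d$, put
$$M_\tau=\bigoplus_{k=1}^d\sigma_k\Lambda^k\big(e^{-\lambda\tau}JT(\tau)\big)\quad\text{on}\quad Z=\bigoplus_{k=1}^d\Lambda^kX.$$
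A *concave Chetaev function with rate $\lambda$* is a function $W:\mathcal C\to[0,\infty)$ on a convex cone $\mathcal C\subset Z$, for some $d$ and some signs, such that:

(i) $W$ is concave, positively homogeneous and not identically zero, and $W(z)\le C\|z\|$ for some $C$;

(ii) $M_\tau\mathcal C\subset\mathcal C$ and $W(M_\tau z)\ge W(z)$ for all $\tau\in\Theta$ and $z\in\mathcal C$.

We also need spectral notation. Under Assumption 1, each $\Phi_w$ is compact. List its nonzero eigenvalues $\mu_1(w),\mu_2(w),\dots$ by decreasing modulus, with algebraic multiplicity, and continue with zeros if the list ends. Put
$$a_i(w)=\frac{\log^+|\mu_i(w)|}{|w|},\qquad s_k(w)=a_1(w)+\dots+a_k(w).$$

A word $g$ has a *gap at $k$* if $a_k(g)>a_{k+1}(g)$. In this case the Riesz projection $P$ of $\Phi_g$ for $\mu_1(g),\dots,\mu_k(g)$ is real and has rank $k$. Write $P=\sum_{i\le k}x_i\otimes y_i$ with $y_i(x_j)=\delta_{ij}$. Put $\xi_k=x_1\wedge\dots\wedge x_k$, $\eta_k=y_1\wedge\dots\wedge y_k$, and
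$$\Delta_k^g(h)=\eta_k(\Lambda^k\Phi_h\,\xi_k)=\det\big(P\Phi_h|_{\operatorname{im}P}\big).$$
Since $\Phi_g$ preserves $\operatorname{im}P$,

$$\Delta_k^g(hg)=\Delta_k^g(h)\,\Delta_k^g(g),\qquad|\Delta_k^g(g)|=e^{|g|s_k(g)}.\tag{4}$$

## 3. Necessary and Sufficient Condition for Stabilizability

We first record the standard link between $\lambda_*$ and time-varying Lyapunov functions.

**Proposition 1.** System (1) is stabilizable by timing if and only if $\lambda_*<0$. In that case there are a periodic admissible $S$, constants $C,\nu>0$ and a function $V$ with $\|x\|\le V(t,x)\le C\|x\|$ such that

$$
\begin{aligned}
\tfrac{d}{dt}V(t,x(t))&\le-\nu V(t,x(t))+C\|B\|\|u\|_\infty,\qquad t\notin S,\\
V(t_i,Jx+Du)&\le e^{-\nu}V(t_i^-,x)+C\|D\|\|u\|.
\end{aligned}\tag{5}
$$

The derivative is the upper right Dini derivative. The function $V$ is continuous on each $[t_{i-1},t_i)\times X$ and has left limits at the impulse times.

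In particular, $V$ is a time-varying ISS-Lyapunov function in the sense of Bachmann and Ahmed (2022), with a linear gain.

*Proof.* ISS gives $\|\Phi(t_N,0)\|\le\beta(1,t_N)<1$ for large $N$, so $\lambda_*<0$.

Conversely, repeat a word with $r(\Phi_w)<1$. Let $n(t,s)$ count the impulses in $(s,t]$. By periodicity, $\|\Phi(t,s)\|\le Ce^{-\nu(t-s+n(t,s))}$ for some $C,\nu>0$. Variation of constants then gives ISS. Define
$$V(s,x)=\sup_{t\ge s}e^{\nu(t-s+n(t,s))}\|\Phi(t,s)x\|.$$
This is a norm in $x$ with the stated bounds, and
$$V(t,\Phi(t,s)x)\le e^{-\nu(t-s+n(t,s))}V(s,x).$$
The triangle inequality yields (5). For $s\in[t_{i-1},t_i)$, the value $V(s,x)$ is the larger of
$$\max_{0\le\tau\le t_i-s}e^{\nu\tau}\|T(\tau)x\|\quad\text{and}\quad e^{\nu(t_i-s+1)}V\big(t_i,JT(t_i-s)x\big),$$
which proves the regularity. ∎

The next theorem is the corresponding converse result for impossibility.

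**Theorem 1.** Let Assumption 1 hold, and let $\Theta$ be compact. A concave Chetaev function with rate $\lambda$ exists if $\lambda<\lambda_*$, and none exists if $\lambda>\lambda_*$. Hence (1) is not stabilizable by timing if and only if it has a concave Chetaev function with every rate $\lambda<0$.

Every word has its entries in a compact subinterval of $\Theta$. For a general interval, the criterion can therefore be applied to each compact subinterval.

The proof inserts one word into a long run of another. Lowering growth rates in this way goes back to Mañé and Bochi (see Bochi, 2002) and is used by Bochi and Morris (2015). The choice of a spectrum of least norm is in the spirit of Kempf (1978).

*Proof.* After a shift, $\lambda=0$. If $\lambda_*<0$, some word has $\|\Phi_w\|<1$. Repeating it drives every $z\in Z$ to zero, so a function as in Definition 3 would vanish identically.

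Now let $\lambda_*>0$.

*Step 1: choice of a word.* By Lemma 4, there are $\omega\ge0$ and $d\ge1$ with $\|\Phi_w\|\le e^{\omega|w|}$ and $a_{d+1}(w)=0$ for all $w$. Regard $a(w)$ as a point of $[0,\omega]^d$. Let $b$ be a point of least Euclidean norm in the closure of the set of these points. Then $b_1\ge\dots\ge b_d\ge b_{d+1}:=0$ and $b_1\ge\lambda_*>0$. Put
$$p_k=b_k-b_{k+1},\qquad K=\{k:p_k>0\},\qquad\delta=\tfrac12\min_{k\in K}p_k.$$
Note that $\sum_kp_k=b_1$. Choose $Q$, then $R$, then $\varepsilon>0$, so that
$$
\begin{gathered}
Q\ge d\omega+1,\qquad2\delta Q\ge(d\omega+1)b_1,\\
\delta R\ge Q+d\omega,\qquad R\|b\|^2\ge4dQ^2,\\
\varepsilon\le\delta,\qquad9\varepsilon R\le\min\{1,b_1/4\}.
\end{gathered}
$$
Fix a word $g$ with $\sum_i|a_i(g)-b_i|\le\varepsilon$. For $k\in K$ we have $a_k(g)-a_{k+1}(g)\ge\delta$. Write $\Delta_k=\Delta_k^g$.

*Step 2: a lower bound for the minors.* Let $h$ be any word for which $t=|h|$ is sufficiently large. Choose $m$ with $Rt\le L:=m|g|\le2Rt$, and put $v=g^mhg^m$. For $1\le k\le d$, define
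$$q_k=\max\{t^{-1}\log|\Delta_k(h)|,-Q\}\quad(k\in K),\qquad q_k=d\omega\quad(k\notin K).$$
Since $|\Delta_k(h)|\le\|\eta_k\|\|\xi_k\|e^{d\omega t}$, we have $-Q\le q_k\le d\omega+1$ for large $t$. Also $e^{d\omega t-\delta L}\le e^{-Qt}$. Lemma 2 therefore gives, for large $t$ and all $k\le d$,
$$|v|s_k(v)\le2L\Big(\sum_{i\le k}b_i+2\varepsilon\Big)+tq_k+\log4\le2L\sum_{i\le k}b_i+t(q_k+9\varepsilon R).$$

Let $z\in\mathbb R^d$ have the partial sums $q_k+9\varepsilon R$. Then $\|z\|^2\le4dQ^2$. The vector $x=|v|a(v)$ is nonnegative and nonincreasing, and its partial sums are at most those of $y=2Lb+tz$. Summation by parts gives $\|x\|^2\le\langle x,y\rangle$, so $\|x\|\le\|y\|$. By the minimality of $b$,
$$(2L+t)\|b\|\le\|2Lb+tz\|.$$
Squaring yields
$$\langle b,z\rangle\ge\|b\|^2-\frac{t}{4L}\|z\|^2\ge\tfrac34\|b\|^2.$$
On the other hand, $\langle b,z\rangle=\sum_kp_kq_k+9\varepsilon Rb_1$. Hence $\sum_kp_kq_k\ge\frac12\|b\|^2>0$.

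If $q_k=-Q$ for some $k\in K$, this sum would be at most $-2\delta Q+(d\omega+1)b_1\le0$. So this does not occur, and $\prod_{k\in K}|\Delta_k(h)|^{p_k}\ge1$ for all sufficiently long $h$. Apply this to $hg^{m_0}$, with $m_0$ large and fixed, and use (4). We obtain $c_0>0$ such that

$$\prod_{k\in K}|\Delta_k(h)|^{p_k/b_1}\ge c_0\tag{6}$$

for all words $h$, including the empty one.

*Step 3: the cone.* By (6), no $\Delta_k$ with $k\in K$ has a zero. Lemma 3 provides signs with $\sigma_k^{N(h)}\Delta_k(h)>0$. Put $\sigma_k=1$ for $k\notin K$. For $z=(z_1,\dots,z_d)\in Z$ and $k\in K$, define the linear functionals
$$f_{k,h}(z)=\sigma_k^{N(h)}\eta_k(\Lambda^k\Phi_h\,z_k),$$
where $h$ ranges over all words, including the empty one. Let $\mathcal C$ be the cone on which they are all nonnegative, and put
$$W(z)=\inf_h\prod_{k\in K}f_{k,h}(z)^{p_k/b_1}.$$
An infimum of weighted geometric means is concave and positively homogeneous. The empty word gives $W(z)\le C\|z\|$. The identity $f_{k,h}(M_\tau z)=f_{k,h\tau}(z)$ gives Definition 3(ii). Finally, a point with $z_k=\xi_k$ for $k\in K$ lies in $\mathcal C$, and $W\ge c_0$ there by (6). ∎

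## 4. Main Results

An invariant cone in an exterior power is a strong restriction on a system. We now show what timing achieves when such cones are absent.

### 4.1 Systems without positivity of low order

We recall Theorem 3 of Bochi and Morris (2015) for comparison. For a compact set $\mathsf A$ of invertible matrices, the lower spectral radius $\check\varrho$ satisfies
$$\liminf_{\mathsf B\to\mathsf A}\check\varrho(\mathsf B)=\check\varrho(\Lambda^\ell\mathsf A)^{1/\ell}.$$
The limit is in the Hausdorff metric, and $\ell$ is the least index of domination of $\mathsf A$. The following formula concerns the unperturbed system and needs neither invertibility nor finite dimension.

**Theorem 2.** Let Assumption 1 hold, and let $\ell\le\dim X$ be a positive integer. If (1) is not positive of any order $k<\ell$, then

$$\lambda_*=\inf_w\frac{\log|\mu_1(w)\cdots\mu_\ell(w)|}{\ell\,|w|}.\tag{7}$$

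If $\dim X=\infty$ and (1) is not positive of any order, then $\lambda_*=-\infty$.

*Proof.* The right side of (7) is at most $\lambda_*$. Suppose that some word $w$ gives a value smaller than $\lambda_*$. For sufficiently negative $\lambda$, the mean of the numbers
$$\max\{|w|^{-1}\log|\mu_i(w)|,\lambda\},\qquad i\le\ell,$$
is still smaller than $\lambda_*$. After a shift, $\lambda=0$. Then, for some $\delta>0$, the set of words
$$\mathcal V=\{g:s_\ell(g)<\ell(\lambda_*-\delta)\}$$
is nonempty.

Let $g\in\mathcal V$. We have $a_1(g)\ge\lambda_*$ and $a_\ell(g)<\lambda_*-\delta$. Hence $a_k(g)-a_{k+1}(g)>\delta/\ell$ for some $k<\ell$. Since the system is not positive of order $k$, Lemma 3 gives a word $h$ with $\Delta_k^g(h)=0$.

Put $v_m=g^mhg^m$. Lemma 2, with arbitrarily small $\varepsilon$, gives
$$\limsup_{m\to\infty}s_j(v_m)\le s_j(g)\quad(j\le\ell),\qquad\limsup_{m\to\infty}s_k(v_m)\le s_k(g)-\frac{\delta}{2\ell}.$$
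For large $m$, therefore, $v_m\in\mathcal V$ and
$$\sum_{j\le\ell}s_j(v_m)\le\sum_{j\le\ell}s_j(g)-\frac{\delta}{4\ell}.$$
This step can be repeated indefinitely, although the sum is nonnegative. The contradiction proves (7).

For the last assertion, fix $w$ and let $\ell\to\infty$. The quotient in (7) tends to $-\infty$, because $\mu_i(w)\to0$. ∎

In finite dimensions we obtain an analogue of the trace condition of vibrational control (Meerkov, 1980).

**Corollary 1.** Let $X=\mathbb R^n$, and let $\Theta$ be an interval. Suppose that, for each $1\le k<n$:

(i) the matrices $\Lambda^k(Je^{A\tau})$, $\tau\in\Theta$, have no common nontrivial invariant subspace;

(ii) for some word $w$, the matrix $\Lambda^k\Phi_w$ has no real eigenvalue of maximal modulus.

Then
$$\lambda_*=\frac1n\Big(\operatorname{tr}A+\inf_{\tau\in\Theta}\frac{\log|\det J|}{\tau}\Big).$$
In particular, (1) is stabilizable by timing if and only if $|\det J|\,e^{\tau\operatorname{tr}A}<1$ for some $\tau\in\Theta$.

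*Proof.* Suppose the system is positive of order $k<n$, and let $\mathcal C$ be the cone of Remark 1. The subspaces $\mathcal C\cap-\mathcal C$ and $\mathcal C-\mathcal C$ are invariant. The first is proper and the second is nonzero. By (i), $\mathcal C$ is pointed and has interior points.

A matrix that preserves such a closed convex cone has its spectral radius as an eigenvalue (Berman and Plemmons, 1994, Ch. 1). Applied to $\sigma^{N(w)}\Lambda^k\Phi_w$, this contradicts (ii).

So (7) holds with $\ell=n$. It remains to note that $\det\Phi_w=(\det J)^{N(w)}e^{|w|\operatorname{tr}A}$ and that $|w|/N(w)$ ranges over $\Theta$. ∎

### 4.2 Parabolic flows and a single impulsive actuator

**Assumption 2.** The space $X$ is a Hilbert space with an orthonormal basis $(e_j)_{j\ge1}$. The operator $A$ is self-adjoint, with $Ae_j=\alpha_je_j$ and $\alpha_1>\alpha_2>\dots\to-\infty$. The unit vector $\phi=\sum_j\phi_je_j$ has $\phi_j\ne0$ for all $j$. Finally, $\Theta=(0,\infty)$ and
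$$Jx=c\,\big(x-\kappa\langle\phi,x\rangle\phi\big),\qquad0<\kappa<2,\quad c\ge1.$$

This implies Assumption 1. For $c=1$, the jump is a static output feedback with one collocated sensor and actuator. A factor $c>1$ makes the jump unstable.

The transfer function
$$G(s)=\sum_j\frac{\phi_j^2}{s-\alpha_j}$$
decreases from $+\infty$ to $-\infty$ on $(\alpha_2,\alpha_1)$. Its zero $\zeta$ in this interval is its largest zero.

**Theorem 3.** Let Assumption 2 hold.

(i) If $\kappa\phi_1^2>1$, then $\lambda_*=-\infty$. Thus every exponential decay rate is attained by a periodic impulse sequence.

(ii) If $\kappa\phi_1^2\le1$, then $\lambda_*\ge\zeta$, with equality for $c=1$.

(iii) In both cases, equidistant impulses satisfy $r(JT(\tau))\ge e^{\alpha_2\tau}$ for every $\tau>0$.

*Proof of (i).* By Theorem 2, it suffices to exclude positivity of each order $k$. For this purpose we may take $c=1$. Suppose that (3) holds.

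Let $H$ be the Hilbert exterior power of order $k$, with orthonormal basis $e_{i_1}\wedge\dots\wedge e_{i_k}$, $i_1<\dots<i_k$. Regard $\xi$ and $\eta$ as vectors in $H$. Let $\Sigma$ be the semigroup generated by $\sigma\Lambda^kJ$ and the operators $\Lambda^kT(t)$, $t\ge0$. The generators are self-adjoint, so $\Sigma$ is closed under adjoints.

Put $\eta'=\sigma\Lambda^kJ\,\eta$. By (3), both $\xi$ and $\eta'$ are nonzero. Letting some dwell times tend to zero in (3) gives

$$\langle\eta',F\xi\rangle\ge0\qquad\text{for all }F\in\Sigma.\tag{8}$$

*Step 1: the vector $e=e_1\wedge\dots\wedge e_k$ is cyclic for $\Sigma$.* Let $\Pi$ be the orthogonal projection onto the closed span of $\Sigma e$. It commutes with $\Sigma$. In this step we complexify all spaces.

For a bounded operator $Y$ on $X$, define
$$Y^{[k]}(x_1\wedge\dots\wedge x_k)=\sum_ix_1\wedge\dots\wedge Yx_i\wedge\dots\wedge x_k.$$
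The map $Y\mapsto Y^{[k]}$ is bounded, linear and preserves commutators. Hence
$$\mathfrak L=\{Y:Y^{[k]}\Pi=\Pi Y^{[k]}\}$$
is a norm-closed Lie algebra.

Let $P_s$ be the orthogonal projection onto the span of $\phi^s=e^{isA}\phi$, $s\in\mathbb R$. Since $P_0$ has rank one, $\Lambda^kJ=I-\kappa P_0^{[k]}$. Thus $P_0\in\mathfrak L$. The projection $\Pi$ commutes with $\Lambda^kT(1)$, and therefore with $\Lambda^ke^{isA}$, which is a bounded function of that operator. Conjugation gives $P_s\in\mathfrak L$ for all $s$. Now
$$2P_sP_t=[P_s,P_t]+[P_s,[P_s,P_t]]+2|\langle\phi^s,\phi^t\rangle|^2P_s\in\mathfrak L.$$
Moreover, $|\langle\phi^s,\phi^t\rangle|\ge2\phi_1^2-1>0$, because $\phi_1^2>1/\kappa>1/2$. So $\mathfrak L$ contains the operators $x\mapsto\langle\phi^t,x\rangle\phi^s$ for all $s,t$.

The vectors $\phi^s$ span a dense subspace, since
$$\frac1R\int_0^Re^{-is\alpha_j}\phi^s\,ds\to\phi_je_j\qquad(R\to\infty).$$
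Hence $\mathfrak L$ contains every rank-one operator, including the matrix units $E_{ij}$ that map $e_j$ to $e_i$. The operator $E_{ij}^{[k]}$ replaces a factor $e_j$ by $e_i$. Every basis vector of $H$ is obtained from $e$, up to sign, by such replacements. Thus $\Pi=I$.

*Step 2: a contradiction of signs.* By Step 1, there are $F_1,F_2\in\Sigma$ with $\langle e,F_1\xi\rangle\ne0$ and $\langle\eta',F_2e\rangle\ne0$. As $t\to\infty$, the operator
$$\exp\big(-(\alpha_1+\dots+\alpha_k)t\big)\,\Lambda^kT(t)$$
converges to the orthogonal projection onto the span of $e$. Apply (8) to $F_2\,\Lambda^kT(t)\,F\,\Lambda^kT(t)\,F_1$, normalize, and pass to the limit. This gives
$$\langle\eta',F_2e\rangle\,\langle e,Fe\rangle\,\langle e,F_1\xi\rangle\ge0\qquad(F\in\Sigma).$$
Comparing with $F=I$ shows that $\langle e,Fe\rangle\ge0$ for all $F\in\Sigma$.

Put $\nu_k=\phi_1^2+\dots+\phi_k^2<1$. We have $J^m=I-(1-(1-\kappa)^m)P_0$, so the choice $F=(\sigma\Lambda^kJ)^m$ gives
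$$\sigma^m\big(1-\nu_k+(1-\kappa)^m\nu_k\big)\ge0\qquad(m\ge1).$$
For $m=1$, the bracket equals $1-\kappa\nu_k<0$, so $\sigma=-1$. As $m\to\infty$, the bracket tends to $1-\nu_k>0$. A large odd $m$ gives a contradiction. ∎

*Proof of (ii).* A factor $c\ge1$ can only increase $\lambda_*$, so let $c=1$.

*Step 1: an invariant cone.* We first treat the analogous system in $\mathbb R^n$, $n\ge2$, with $\kappa\phi_1^2<1$. Choose $p$ with
$$\max\{\phi_1^2,\tfrac12\}<p<\min\{1,1/\kappa\},$$
and $\rho\in(0,1)$ with $\phi_1^2+\rho^2(1-\phi_1^2)=p$. On $\mathbb R^n\oplus\mathbb R^{n-1}$, define
$$
\begin{gathered}
\tilde A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)\oplus\operatorname{diag}(\alpha_2,\dots,\alpha_n),\\
\phi^+=(\phi_1,\rho\phi_2,\dots,\rho\phi_n),\qquad\phi^-=\sqrt{1-\rho^2}\,(\phi_2,\dots,\phi_n),\\
\tilde\phi=(\phi^+,\phi^-),\qquad\tilde J=I-\kappa\tilde\phi\tilde\phi^\top.
\end{gathered}
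$$
Rotating each double eigenspace of $\tilde A$ shows that $(\tilde A,\tilde J)$ is orthogonally equivalent to the direct sum of $(A,J)$ and $(\operatorname{diag}(\alpha_2,\dots,\alpha_n),I)$. Hence

$$r(\tilde\Phi_w)=\max\{r(\Phi_w),e^{\alpha_2|w|}\}.\tag{9}$$

Apply the Gram–Schmidt process to $\phi^+,\tilde A\phi^+,\dots$ in the first summand, and to $-\phi^-,-\tilde A\phi^-,\dots$ in the second. This gives orthonormal bases, because in each summand the eigenvalues are distinct and the starting vector has no zero coordinate. In these Lanczos bases, both blocks of $\tilde A$ are symmetric and tridiagonal, with nonnegative off-diagonal entries.

If $f^+$ and $f^-$ are the two first basis vectors, then $\tilde\phi=\sqrt p\,f^+-\sqrt{1-p}\,f^-$. So $\tilde J$ is the identity apart from the block
$$\begin{pmatrix}1-\kappa p&\kappa\sqrt{p(1-p)}\\ \kappa\sqrt{p(1-p)}&1-\kappa(1-p)\end{pmatrix},$$
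whose entries are positive. In these coordinates, flow and jumps preserve the open positive orthant.

*Step 2: a concave function.* Let $v$ be the unit vector in the direction of $(\zeta I-\tilde A)^{-1}\tilde\phi$. From $G(\zeta)=0$ we get $\langle\tilde\phi,v\rangle=0$ and $\langle v,\tilde Av\rangle=\zeta$.

Put $\psi_i=|v_i|$ in the new coordinates. The form of $\tilde\phi$ shows that $\langle\tilde\phi,\psi\rangle=0$, so $\tilde J\psi=\psi$. The signs of the entries of $\tilde A$ show that $\langle\psi,\tilde A\psi\rangle\ge\zeta$. On the positive orthant, define
$$W(x)=\prod_ix_i^{\psi_i^2}\le\|x\|.$$
Along the flow, as in the variational formula of Donsker and Varadhan (1975),
$$\frac{d}{dt}\log W=\sum_i\tilde A_{ii}\psi_i^2+\sum_{i<j}\tilde A_{ij}\Big(\psi_i^2\frac{x_j}{x_i}+\psi_j^2\frac{x_i}{x_j}\Big)\ge\langle\psi,\tilde A\psi\rangle\ge\zeta.$$

For the jump, let all indices range over the support of $\psi$. For fixed $i$, the numbers $\tilde J_{ij}\psi_j/\psi_i$ are nonnegative and sum to one. Concavity of the logarithm and symmetry of $\tilde J$ give
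$$\sum_i\psi_i^2\log\frac{(\tilde Jx)_i}{\psi_i}\ge\sum_{i,j}\psi_i\tilde J_{ij}\psi_j\log\frac{x_j}{\psi_j}=\sum_j\psi_j^2\log\frac{x_j}{\psi_j}.$$
Thus $W(\tilde Jx)\ge W(x)$. It follows that $\|\tilde\Phi_w^mx\|\ge e^{m\zeta|w|}W(x)$ for all $m$. Since $\zeta>\alpha_2$, equation (9) gives $r(\Phi_w)\ge e^{\zeta|w|}$.

*Step 3: passage to infinite dimensions.* With $\nu_n=\phi_1^2+\dots+\phi_n^2$, replace $\phi$ and $\kappa$ by
$$\phi^{(n)}=\nu_n^{-1/2}\sum_{j\le n}\phi_je_j,\qquad\kappa_n=(1-1/n)\,\kappa\nu_n.$$
Then $\kappa_n(\phi_1^{(n)})^2<1$, and Steps 1 and 2 apply on the invariant span of $e_1,\dots,e_n$. So the modified products have norm at least $e^{\zeta_n|w|}$, where $\zeta_n$ is the corresponding zero.

The modified jumps converge to $J$ in norm. Also $\zeta_n\to\zeta$, because the truncated transfer functions converge pointwise on $(\alpha_2,\alpha_1)$ to the strictly decreasing function $G$. Hence $\|\Phi_w\|\ge e^{\zeta|w|}$ for every word. Applying this to powers of $w$ gives $\lambda_*\ge\zeta$.

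*Step 4: the upper bound.* The operator $JT(\tau)$ has the same spectral radius as the compact self-adjoint operator

$$Y_\tau=T(\tau/2)JT(\tau/2)=T(\tau)-\kappa\langle\chi,\cdot\rangle\chi,\qquad\chi=T(\tau/2)\phi.\tag{10}$$

Fix $s\in(\zeta,\alpha_1)$. For small $\tau$, all eigenvalues of $Y_\tau$ are at least $-|1-\kappa|e^{\alpha_1\tau}>-e^{s\tau}$. They are all smaller than $e^{\alpha_1\tau}$, since $\phi_1\ne0$.

By (10), an eigenvalue $e^{s'\tau}$ with $s'\in(s,\alpha_1)$ would satisfy
$$f_\tau(s'):=\tau+\kappa\sum_j\frac{\phi_j^2\,\tau}{e^{(s'-\alpha_j)\tau}-1}=0.$$
The function $f_\tau$ decreases on $(\alpha_2,\alpha_1)$. By dominated convergence, $f_\tau(s)\to\kappa G(s)<0$ as $\tau\to0$. So no such eigenvalue exists for small $\tau$, and $r(JT(\tau))\le e^{s\tau}$. Letting $s\downarrow\zeta$ gives $\lambda_*\le\zeta$. ∎

*Proof of (iii).* Again it suffices to take $c=1$. The span of $e_1,e_2$ contains a unit vector $x\perp\chi$. By (10), $\langle x,Y_\tau x\rangle\ge e^{\alpha_2\tau}$. ∎

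**Example 1.** Consider $\partial_tx=\partial_y^2x+ax$ on $(0,\pi)$, with Dirichlet boundary conditions and $a\ge4$. Let $\phi(y)=\sqrt{3/\pi^3}\,y$, and let $J$ and $\Theta$ be as in Assumption 2. Then
$$\alpha_j=a-j^2,\qquad\phi_j^2=\frac{6}{\pi^2j^2}.$$
By Theorem 3, no equidistant impulse sequence makes the system ISS. For $0<\kappa<2$ and $c\ge1$, it is stabilizable by timing if and only if
$$\kappa>\pi^2/6.$$
The threshold depends on neither $a$ nor $c$. Above it, we may take $a$ so large that any prescribed number of modes is unstable. We may also take $c>1/(\kappa-1)$, so that every jump increases the norm of every nonzero state. Periodic impulse sequences still attain every decay rate.

## 5. Conclusion

For linear impulsive systems with a compact semigroup and dwell times in an interval, we showed that a finite optimal rate forces positivity of some order. For compact dwell-time intervals, either a time-varying ISS-Lyapunov function exists for some periodic sequence, or concave Chetaev functions rule out every sequence. For the parabolic systems of Assumption 2, the sign of the single number $\langle e_1,Je_1\rangle$ decides whether every decay rate is attainable.

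The stabilizing sequences come from an existence argument. We give no bounds on their period, their overshoot or the timing accuracy they require. In Theorem 3(i), the shortest dwell time may depend on the desired rate.

## Appendix A. Technical Results

Assumption 1 holds throughout.

**Lemma 1.** For every word $g$ and every $k\ge1$:

(i) $e^{|g|s_k(g)}\le\max_{0\le j\le k}\|\Lambda^j\Phi_g\|$;

(ii) $\limsup_{m\to\infty}(m|g|)^{-1}\log\|\Lambda^k\Phi_g^m\|\le s_k(g)$;

(iii) if $\delta=a_k(g)-a_{k+1}(g)>0$, then
$$\Lambda^k\Phi_g^m=\Delta_k^g(g)^m\,\xi_k\otimes\eta_k+R_m,\qquad\limsup_{m\to\infty}\frac{\log\|R_m\|}{m|g|}\le s_k(g)-\delta.$$

*Proof.* Write $X=X_0\oplus X_1\oplus\dots\oplus X_q$, with spectral projections $Q_j$ of $\Phi_g$. The finite-dimensional spaces $X_1,\dots,X_q$ belong to the distinct eigenvalue moduli above one. On $X_0$, the spectral radius is at most one.

For (i), let $j$ be the number of eigenvalues among $\mu_1(g),\dots,\mu_k(g)$ with modulus above one. On $\Lambda^j(X_1\oplus\dots\oplus X_q)$, the operator $\Lambda^j\Phi_g$ has spectral radius $e^{|g|s_k(g)}$.

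For (ii), take unit vectors $z_1,\dots,z_k$ and expand
$$\Lambda^k\Phi_g^m(z_1\wedge\dots\wedge z_k)=\sum_{j_1,\dots,j_k}\Phi_g^mQ_{j_1}z_1\wedge\dots\wedge\Phi_g^mQ_{j_k}z_k.$$
A term vanishes if some index $j$ occurs more than $\dim X_j$ times. Every other term has norm at most $\prod_i\|\Phi_g^mQ_{j_i}\|$. By Gelfand's formula, this product has exponential rate at most $s_k(g)$ per unit time.

For (iii), the terms with all factors in $\operatorname{im}P$ add up to $\Lambda^k(\Phi_g^mP)=\Delta_k^g(g)^m\xi_k\otimes\eta_k$. Every other nonzero term has rate at most $s_{k-1}(g)+a_{k+1}(g)=s_k(g)-\delta$. ∎

**Lemma 2.** Fix a word $g$, an integer $d\ge1$ and $\varepsilon>0$. The following holds for all sufficiently large $m$, uniformly in the word $h$. Put
$$L=m|g|,\qquad v=g^mhg^m,\qquad C_h=\max\{1,\|\Phi_h\|\}^d.$$
For every $k\le d$,
$$|v|s_k(v)\le2L(s_k(g)+\varepsilon)+\log C_h.$$
If moreover $\delta=a_k(g)-a_{k+1}(g)>0$, then
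$$|v|s_k(v)\le2L(s_k(g)+\varepsilon)+\log\big(|\Delta_k^g(h)|+3C_he^{-\delta L}\big).$$

*Proof.* By Lemma 1(i), it suffices to bound $\|\Lambda^j\Phi_v\|$ for $0\le j\le k$. For large $m$, Lemma 1(ii) gives
$$\|\Lambda^j\Phi_v\|\le C_he^{2L(s_j(g)+\varepsilon)}.$$
This proves the first estimate. It also handles $j<k$ in the second, since then $s_j(g)\le s_k(g)-\delta$.

For $j=k$, write $\Lambda^k\Phi_g^m=F_m+R_m$ as in Lemma 1(iii). For large $m$,
$$\|F_m\|\le e^{L(s_k(g)+\varepsilon)},\qquad\|R_m\|\le e^{L(s_k(g)+\varepsilon-\delta)}.$$
Expand $(F_m+R_m)\,\Lambda^k\Phi_h\,(F_m+R_m)$. The first term equals $\Delta_k^g(h)F_m^2$. Each of the other three has norm at most $C_he^{2L(s_k(g)+\varepsilon)}e^{-\delta L}$. ∎

The next lemma is where the connectedness of $\Theta$ is used.

**Lemma 3.** Let $g$ have a gap at $k$, and let $\Delta_k^g(h)\ne0$ for every word $h$. Then there is a sign $\sigma$ with $\sigma^{N(h)}\Delta_k^g(h)>0$ for all $h$. In particular, (1) is positive of order $k$.

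*Proof.* Write $\Delta=\Delta_k^g$. By strong continuity of $T$, the function $\Delta$ is continuous on the connected set $\Theta^N$. It therefore has a constant sign $\epsilon_N$ there. By (4), $\epsilon_{N+2mN(g)}=\epsilon_N$ for all $m$.

By (4) and Lemma 1(iii),
$$\Delta(g)^{-2m}\Delta(hg^{2m}h')\to\Delta(h)\Delta(h')\qquad(m\to\infty).$$
Taking signs gives $\epsilon_{N+N'}=\epsilon_N\epsilon_{N'}$. Hence $\epsilon_N=\sigma^N$ with $\sigma=\epsilon_1$. For the empty word, $\Delta=1$. ∎

**Lemma 4.** If $\Theta=[\theta_1,\theta_2]$, there are $\omega\ge0$ and $d\ge1$ such that $\|\Phi_w\|\le e^{\omega|w|}$ and $|\mu_{d+1}(w)|\le1$ for all words $w$.

*Proof.* The first bound follows from $N(w)\le|w|/\theta_1$.

Let $\mathcal B$ be the closed unit ball of $X$. Since $T(\tau)=T(\tau-\theta_1)T(\theta_1)$, the set $\bigcup_{\tau\in\Theta}JT(\tau)\mathcal B$ is relatively compact. Cover it by $q$ balls of radius $1/2$. By induction, $\Phi_w\mathcal B$ is covered by $q^N$ balls of radius $2^{-N}$, where $N=N(w)$.

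Let $E$ be the spectral subspace of $\Phi_w$ for the eigenvalues of modulus above one, and let $n=\dim E$. The set $\Phi_w^m(\mathcal B\cap E)$ is covered by $q^{mN}$ balls in $E$ of radius $2^{1-mN}$. Comparing volumes in $E$ gives
$$1\le|\det(\Phi_w|_E)|^m\le q^{mN}2^{n(1-mN)}.$$
Letting $m\to\infty$ yields $n\le\log_2q$, independently of $w$. ∎
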